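# Does Noise Make Encodings Sparse? A Kurtosis Lower Bound for Winner-Take-All Dynamics under Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lecomte et al. proposed that hidden-layer noise with negative excess kurtosis makes the encodings of a toy autoencoder sparse, and thereby causes incidental polysemanticity. We determine how much sparsity this mechanism can produce. We work in the interference-free setting of their analysis, with $m$ neurons, stochastic gradient descent (SGD) at a fixed learning rate $\eta<1/4$, and bounded symmetric noise whose scale tends to zero. There the predicted effect has the wrong sign: for $m\ge13$, negative excess kurtosis leaves an encoding less sparse, in the long run, than a random unit vector. Sparsity requires very large *positive* excess kurtosis $\kappa$. For $\eta\le1/9$, the long-run mean of $\|u\|_4^4$, where $u$ is the normalized encoding, is

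$$\frac1{1+8\eta}\left(1-\frac{\log m}{\log\max(\kappa,m)}\right)+o(1)$$

as $m\to\infty$, uniformly in $\kappa$. We also treat the full network with $n$ features, interference included. For a fixed bounded symmetric noise shape, with sufficiently small noise and learning rate and $m\gtrsim n^2\log m$, all encodings stay dense for $e^{\Omega(m/n^2)}$ steps with high probability.

## 1 Introduction

A neuron is polysemantic when it responds to unrelated features. One explanation is that the network has more features than neurons (Elhage et al., 2022). Lecomte et al. (2023) offered another. If training makes each feature settle on a single neuron, two features can pick the same neuron by chance. They proposed two sources for this winner-take-all behavior: $l_1$ regularization and noise in the hidden layer. Both appear in a recent survey (Shi et al., 2026).

The second source is appealing because it needs no explicit penalty. The argument for it computes the expected loss after one noisy step. That loss contains the term $16\eta^2\sigma^4\kappa\|W_i\|_4^4$, where $W_i$ is an encoding and the noise has variance $\sigma^2$ and excess kurtosis $\kappa$. Read as a regularizer, this term says that noise with $\kappa<0$, such as bipolar noise $\pm\sigma$, pushes encodings toward sparsity.

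Can this be strengthened to a theorem about where SGD ends up? We show that it cannot, and we find what is true instead.

### 1.1 A different story about noise

A force of the predicted form is present, but it has order $\eta^3$. The noise also makes the encoding diffuse, at order $\eta^2$, and the diffusion depends on $\kappa$ too. Taking both into account, we prove the following for bounded symmetric noise.

- **The sign is reversed.** Without interference and in the small-noise limit, negative kurtosis keeps the long-run mean of $\|u\|_4^4$ below $3/m$ at every learning rate $\eta<1/4$. For $m\ge13$, it is below the value for a random direction.
- **Sparsity has a sharp price.** In the same setting, take $\eta\le1/9$ and a target $0<s<1/(1+8\eta)$. Reaching long-run mean $s$ requires $\kappa\ge m^{1/(1-(1+8\eta)s)-o(1)}$. A three-point noise distribution attains this exponent.
- **Weak interference does not help.** In a wide network with small noise and a small learning rate, no encoding picks a neuron for an exponentially long time.

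Section 2 proves the first two results and Section 3 gives the third. Longer computations are in the appendices.

**Earlier work.** SGD's motion along a manifold of minimizers has been studied by Blanc et al. (2020) and Li et al. (2022). Pashakhanloo and Koulakov (2023) describe rotational diffusion of representations in a linear autoencoder. Ghosh et al. (2023) show that sampling noise can align a one-neuron autoencoder with a single data point. Bricken et al. (2023) obtain sparsity from input noise in networks with a hidden nonlinearity, which our model lacks.

Our limiting process resembles the wealth model of Bouchaud and Mézard (2000), where multiplicative noise competes with redistribution. Its finite-size behavior is discussed by Medo (2009) and Bernard et al. (2025). The picture of a power-law tail that condenses comes from that literature and from Derrida and Spohn (1988). We know of no earlier rigorous result on the long-run sparsity of SGD in the noise model of Lecomte et al.

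## 2 The sparsity of an isolated encoding

### 2.1 Network and data

The network has tied weights $W\in\mathbb R^{n\times m}$, whose rows $W_i$ are the encodings. Each SGD step draws a uniformly random $i\in[n]$ and fresh noise $\xi\in\mathbb R^m$. It then takes a gradient step of size $\eta$ on

$$\big\|\operatorname{ReLU}\big(W(W^{\mathsf T}e_i+\xi)\big)-e_i\big\|^2 .$$

Throughout, $\xi=\sigma\zeta$. The coordinates of $\zeta$ are i.i.d., symmetric, of variance $1$, and bounded by some $K$. Their excess kurtosis is $\kappa=\mathbb E\zeta_1^4-3\ge-2$. Every such value is attained by the *three-point noise*

$$\Pr(\zeta_1=q^{-1/2})=\Pr(\zeta_1=-q^{-1/2})=q/2,\qquad \Pr(\zeta_1=0)=1-q,$$

with $q=1/(\kappa+3)$. The case $q=1$ is bipolar noise.

Lecomte et al. assume in their analysis that on input $e_i$ only the $i$th output ReLU is on. The encoding $w=W_i$ is then updated by

$$w\leftarrow w-2\eta\epsilon\,(2w+\xi),\qquad \epsilon=\|w\|^2-1+w\cdot\xi .\tag{1}$$

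We call this an *isolated encoding*. For small $\sigma$ and a unit starting vector, it is exactly the network with $n=1$. Without noise, the unit sphere is linearly stable precisely when $0<\eta<1/4$.

Like Lecomte et al., we measure sparsity by the fourth norm, here of $u=w/\|w\|$. A basis vector has $\|u\|_4^4=1$, and a uniformly random direction has $\mathbb E\|u\|_4^4=3/(m+2)$.

### 2.2 How sparse can noise make it?

**Theorem 1.** *Fix $m\ge2$, $0<\eta<1/4$ and the law of $\zeta$, and start (1) from a unit vector. As $\sigma\to0$ and $\sigma^4T\to\infty$,*

$$\frac1T\sum_{t<T}\mathbb E\|u^{(t)}\|_4^4\longrightarrow S,$$

*where $S$ depends only on $m$, $\kappa$ and $\eta$. Write $\nu=(1-4\eta)\kappa$.*

*(a) If $\kappa\le0$, then $S<3/m$. If $\kappa<0$ and $m\ge13$, then $S<3/(m+2)$.*

*(b) For fixed $\kappa$ and $\eta$, as $m\to\infty$,*

$$S=\frac3{m+2}+\frac{6\nu}{m^2}+O(m^{-3}).$$

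*(c) Fix $\eta$ and $\theta>0$, and let $\nu=\theta m$ with $m\to\infty$. Then*

$$S\sim\frac{3}{(1-2\theta)m}\quad\text{if }\theta<\tfrac12,\qquad S=\Theta\big(m^{-1/(2\theta)}\big)\quad\text{if }\theta>\tfrac12 .$$

*(d) As $m\to\infty$, uniformly over $\kappa\ge-2$ and $0<\eta\le1/9$,*

$$S=\frac1{1+8\eta}\left(1-\frac{\log m}{\log\max(\kappa,m)}\right)+O\!\left(\frac{\log\log m}{\log m}\right).$$

Part (d) is both a lower bound on the kurtosis needed and, through three-point noise, a matching construction. For small $\eta$, reaching $S=1/2$ takes kurtosis about $m^2$, and reaching $S=0.9$ takes about $m^{10}$. For $\eta\le1/9$, no kurtosis gives more than $1/(1+8\eta)+o(1)$.

### 2.3 Learning dynamics

Put $\gamma=4\eta$. Extend each function $f$ on the unit sphere by $f(w)=f(w/\|w\|)$. At unit vectors, define

$$A=\frac12\sum_k\partial_k^2,\qquad B=\frac12\sum_ku_k^2\partial_k^2-2\gamma\sum_ku_k^3\partial_k,\qquad L=A+\nu B .$$

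**Lemma 2.** *There is a unique probability measure $\mu$ on the sphere with $\int Lf\,d\mu=0$ for every $C^2$ function $f$. In the limit of Theorem 1, the time-averaged law of $u^{(t)}$ converges weakly to $\mu$.*

The proof is in Appendix A. It shows that one SGD step corresponds to time $4\eta^2\sigma^4/(1-\gamma)$ of the diffusion generated by $L$. There are three forces.

- **Mixing** ($A$) is Brownian motion on the sphere.
- **Multiplicative noise** (the first part of $\nu B$) adds fluctuations proportional to each weight when $\kappa>0$, and reduces them when $\kappa<0$.
- **Implicit regularization** (the second part of $\nu B$) is gradient descent on $8\eta^2\sigma^4\kappa\|u\|_4^4$. This is the term proposed by Lecomte et al., with half the coefficient.

For the rest of Section 2, expectations are under $\mu$. Write

$$p_k=u_k^2,\qquad Y_s=\sum_kp_k^s,\qquad Y=Y_2,\qquad S=\mathbb EY .$$

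On the sphere, $\partial_jp_k=2u_j(\delta_{jk}-p_k)$ and $\partial_j^2p_k=(2-8p_j)(\delta_{jk}-p_k)$. So for a function of a single $p=p_k$,

$$\begin{aligned}A\varphi(p)&=(1-mp)\varphi'+2p(1-p)\varphi'',\\ B\varphi(p)&=4(1+\gamma)\,p(Y-p)\varphi'+2p^2(1-2p+Y)\varphi''.\end{aligned}\tag{2}$$

For $s>0$, the function $Y_{1+s}$ is $C^2$ on the sphere. The identity $\mathbb E\,LY_{1+s}=0$ reads

$$(m+2s)\,\mathbb EY_{1+s}=(1+2s)\,\mathbb EY_s+\nu\,\mathbb E\big[2sY_{1+s}-R_s\big],\tag{3}$$

where

$$R_s=(4+4\gamma+4s)Y_{2+s}-(4+4\gamma+2s)\,Y\,Y_{1+s}.$$

Chebyshev's association inequality, with weights $p_k$, gives $YY_{1+s}\le Y_{2+s}$. Hence

$$2sY_{2+s}\le R_s\le(8+4s)Y_{2+s}.\tag{4}$$

In particular, for $\nu\ge0$ and $2\nu s<m$,

$$\mathbb EY_{1+s}\le\frac{(1+2s)\,\mathbb EY_s}{m-2\nu s}.\tag{5}$$

If also $s\le1$, then $Y\le Y_{1+s}$ and $Y_s\le m^{1-s}$, so

$$S\le\frac{3m^{1-s}}{m-2\nu s}.\tag{6}$$

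### 2.4 Light tails spread the encoding out

*Proof of (a).* Here $-2(1-\gamma)\le\nu\le0$. Let $g=2+2\gamma$. Using $YY_{1+s}\ge Y_{3+s}$ and minimizing a quadratic,

$$2sY_{1+s}-R_s\ge2\sum_kp_k^{1+s}\big[s-(g+2s)p_k+(g+s)p_k^2\big]\ge-\frac{g^2}{2(g+s)}Y_{1+s}\ge-(1+\gamma)Y_{1+s}.$$

So (3) gives $(m+2s-2+2\gamma^2)\,\mathbb EY_{1+s}\le(1+2s)\,\mathbb EY_s$. Taking $s=1$ and $s=2$,

$$S<\frac3m,\qquad \mathbb EY_3\le\frac{5S}{m+2}.\tag{7}$$

Next, (3) with $s=1$ is

$$(m+2)S=3+2\nu\,\mathbb E\big[Y-(4+2\gamma)Y_3+(3+2\gamma)Y^2\big].\tag{8}$$

Suppose that $\nu<0$, $m\ge13$ and $S\ge3/(m+2)$. By (7) and $\mathbb EY^2\ge S^2$, the expectation in (8) is at least

$$S\left(1-\frac{11+4\gamma}{m+2}\right)>0.$$

Then (8) gives $(m+2)S<3$, a contradiction. ∎

*Proof of (b).* By (5) or (7), $S=O(1/m)$ and $\mathbb EY_3=O(1/m^2)$. Since $Y^2\le Y_3$, equation (8) gives $(m+2-2\nu)S=3+O(m^{-2})$. Expanding proves the claim. ∎

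### 2.5 Heavy tails cause a transition

*Proof of (c).* Equation (3) with $s=1$ can be written

$$(m+2-2\nu)S=3-\nu\,\mathbb ER_1,\qquad 0\le R_1\le12Y_3.\tag{9}$$

**The case $\theta<1/2$.** By (6), $S=O(1/m)$. Choose $s\in(1,2)$ with $2\theta s<1$. Jensen's inequality gives $Y_s\le Y^{s-1}$, and then $\mathbb EY_s\le S^{s-1}\to0$. So (5) gives $\mathbb EY_3\le\mathbb EY_{1+s}=o(1/m)$. By (9), $mS\to3/(1-2\theta)$.

**The case $\theta>1/2$.** Choose

$$s=\frac m{2\nu-2}=\frac1{2\theta}+O(1/m),$$

which is less than $1$ for large $m$. The coefficient of $\mathbb EY_{1+s}$ in (3) vanishes, leaving $\nu\,\mathbb ER_s=(1+2s)\,\mathbb EY_s$.

We claim that $\mathbb EY_s=\Theta(m^{1-s})$. The upper bound holds pointwise. For the lower bound, (5) gives $\mathbb EY_{1+s/2}=O(m^{-s/2})$. Hölder's inequality with $\lambda=s/(2-s)$ gives

$$1=\mathbb EY_1\le(\mathbb EY_s)^\lambda(\mathbb EY_{1+s/2})^{1-\lambda},$$

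and the claim follows.

By (4), we now have $\mathbb EY_{2+s}=\Theta(m^{-s})$. On one side, $S\ge\mathbb EY_{2+s}$. On the other, (9) gives

$$(2\nu-m-2)S\le12\nu\,\mathbb EY_3\le12\nu\,\mathbb EY_{2+s}.$$

Thus $S=\Theta(m^{-s})=\Theta(m^{-1/(2\theta)})$. ∎

### 2.6 How much does the winner take?

When $\nu\gg m$, we expect the $p_k$ to form a power-law tail above a floor of height about $1/\nu$. For $m$ of them to reach height $1$, the tail exponent should be $\alpha\approx\log m/\log\nu$. This heuristic suggests the test function $\log\sum_k(p_k+\delta)^\alpha$ with $\delta\approx1/\nu$. In Appendix B we use it to prove the following.

**Lemma 3.** *Let $\nu>0$ and $0<\alpha\le1$. Then*

$$(1+8\eta)S\ge1-\alpha-5m(2\nu)^{-\alpha}.$$

*If $\eta\le1/9$, then also*

$$(1+8\eta)S\le1-\alpha+\frac m{2\nu}+\frac{6(1+4\nu)^\alpha}m .$$

*Proof of (d).* Part (a) handles $\kappa\le0$, so let $\kappa>0$. Put $\ell=\log m$ and $h(x)=1-\ell/\log\max(x,m)$. Since $5\kappa/9\le\nu\le\kappa$, we have $h(\kappa)=h(\nu)+O(1/\ell)$.

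**Lower bound.** If $\nu<m\ell$, then $h(\nu)\le(\log\ell)/\ell$ and there is nothing to prove. Otherwise take $\alpha=\log(m\ell)/\log\nu$ in Lemma 3. This gives

$$(1+8\eta)S\ge h(\nu)-\frac{\log\ell+5}{\ell}.$$

**Upper bound.** If $\nu\le m\ell/(8\log\ell)$, take $s=2(\log\ell)/\ell$ in (6) to get $S\le6/\ell^2$. Otherwise take $\alpha=\log(m/\ell)/\log(1+4\nu)$ in Lemma 3. Then $1-\alpha\le h(\nu)+O((\log\ell)/\ell)$, and the two error terms total at most $(4\log\ell+6)/\ell$. ∎

## 3 Bringing interference back

With several features, encodings diffuse toward one another and turn on the wrong output ReLUs. This produces forces of first order in $\eta$, which could overwhelm the diffusion. The next theorem concerns the full network, from random initialization, at positive noise and learning rate.

**Theorem 4.** *For every $K$ there are $c,C>0$ with the following property. Let $m\ge2$ and $0<\sigma\le1$, and suppose that*

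$$C\sqrt{\frac{\log m}m}\le a\le\frac cn,\qquad 0<\eta\le\Big(\frac\sigma m\Big)^C,\qquad \sigma\min\Big\{\sqrt m,\sqrt{\log(1/\eta)}\Big\}\le ca .$$

*Initialize $W$ with i.i.d. $\mathcal N(0,1/m)$ entries and run SGD. For every $T$, with probability at least $1-(1+\eta^2T)e^{-cma^2}$,*

$$|W_{ik}|\le a\|W_i\|\qquad\text{for all }i,k\text{ and all steps }t\le T.$$

*On this event, every normalized encoding satisfies $\|u_i\|_4^4\le a^2$.*

Taking $a=c/n$ shows that, when $m\gtrsim n^2\log m$, a winner needs $\eta^{-2}e^{\Omega(m/n^2)}$ steps to emerge. If $\eta$ is polynomially small in $m$, this allows $\sigma$ up to order $1/(n\sqrt{\log m})$.

The proof, in Appendix C, pays for interference with the overlaps that it removes. An interference step can enlarge a weight, but it also lowers the inner product of the two encodings involved. We add a weighted sum of inner products to the squared weight, so that interference only decreases the total. Mixing then pulls the total down whenever the weight is large.

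## 4 Discussion and future work

In the small-noise regime, the one-step loss is a poor guide to where SGD goes. It suggests a force that is present, but that loses to the diffusion caused by the same noise. For light-tailed noise in this regime, an isolated encoding has no winner-take-all dynamic on which to base a collision count. This does not affect the $l_1$ mechanism of Lecomte et al.

**What about the experiments?** Lecomte et al. observe sparsification under bipolar noise in small networks with several features. We have not rerun these experiments, and our theorems do not cover their particular parameter values. Their discussion of the learned weights points to active interference, which is a plausible cause.

Indeed, under bipolar noise, the off-target outputs are always zero exactly when $W_i\cdot W_j\le-\sigma\|W_j\|_1$ for all $i\ne j$. For unit encodings, summing these inequalities and using $\|\sum_iW_i\|^2\ge0$ gives

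$$\frac1n\sum_j\|W_j\|_1\le\frac1{(n-1)\sigma}.$$

Hölder's inequality gives $\|W_j\|_4^4\ge\|W_j\|_1^{-2}$, so the mean of $\|W_j\|_4^4$ is at least $(n-1)^2\sigma^2$. Thus at noise of order $1/n$, just beyond the range of Theorem 4, avoiding interference requires sparsity. We have not proved that SGD finds such configurations.

**What remains open?** We prove the upper bound in Theorem 1(d) only for $\eta\le1/9$, although we expect the formula to hold for each fixed $\eta<1/4$. Theorem 4 leaves open widths between $n$ and about $n^2$, as well as large learning rates. We also do not treat unbounded noise or adaptive optimizers.

## 5 Impact Statement

This is a mathematical study of a toy model used in interpretability research. We foresee no direct societal risks.

## References

- Bernard, M., Bouchaud, J.-P., and Le Doussal, P. A mean-field theory for heterogeneous random growth with redistribution. arXiv:2503.23189, 2025.
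- Blanc, G., Gupta, N., Valiant, G., and Valiant, P. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- Bouchaud, J.-P. and Mézard, M. Wealth condensation in a simple model of economy. *Physica A* 282, 2000.
- Bricken, T., Schaeffer, R., Olshausen, B., and Kreiman, G. Emergence of sparse representations from noise. ICML, 2023.
- Derrida, B. and Spohn, H. Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.* 51, 1988.
- Elhage, N., et al. Toy models of superposition. arXiv:2209.10652, 2022.
- Ghosh, N., Frei, S., Ha, W., and Yu, B. The effect of SGD batch size on autoencoder learning: sparsity, sharpness, and feature learning. arXiv:2308.03215, 2023.
- Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
- Kushner, H. J. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.
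- Lecomte, V., Thaman, K., Schaeffer, R., Bashkansky, N., Chow, T., and Koyejo, S. What causes polysemanticity? An alternative origin story of mixed selectivity from incidental causes. arXiv:2312.03096, 2023.
- Li, Z., Wang, T., and Arora, S. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- Medo, M. Breakdown of the mean-field approximation in a wealth distribution model. *J. Stat. Mech.* P02014, 2009.
- Pashakhanloo, F. and Koulakov, A. Stochastic gradient descent-induced drift of representation in a two-layer neural network. ICML, 2023.
- Shi, D., Li, X., Han, A., and Hernández-Lobato, J. M. Feature superposition in neural networks: from theory to practice. arXiv:2609.06862, 2026.

## Appendix A. From SGD to the diffusion

We prove Lemma 2 by the perturbed test function method (Kushner, 1984). Here implicit constants may depend on $m$, $\eta$, $K$ and the smooth test function $f$. Primes denote values after one step, and $\Delta$ denotes the change over that step.

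### A.1 The length of the encoding

Let $r=\|w\|^2-1$. For $|r|\le1/2$, expanding (1) gives

$$r'=(1-8\eta)r-8\eta\,u\cdot\xi+O(r^2+\sigma^2).\tag{10}$$

We have $|1-8\eta|<1$ and $|u\cdot\xi|\le K\sqrt m\,\sigma$. So there is an $M$ such that, for all small $\sigma$, the set $|r|\le M\sigma$ is invariant. Thus $r$ and $\epsilon$ are $O(\sigma)$ at all times, and the output ReLU stays on.

### A.2 The direction of the encoding

The vector $w'$ is a positive multiple of $w-b\xi$, where

$$b=\frac{2\eta\epsilon}{1-4\eta\epsilon}=2\eta\epsilon+8\eta^2\epsilon^2+32\eta^3\epsilon^3+O(\eta^4\epsilon^4).\tag{11}$$

Therefore $u'-u=O(\sigma^2)$, and

$$\Delta f=-b\,\xi\cdot\nabla f+\tfrac12b^2\,\xi^{\mathsf T}\nabla^2f\,\xi+O(\sigma^6).$$

Independence and symmetry of the noise give

$$\begin{aligned}\mathbb E[\epsilon\xi]&=\sigma^2w,\qquad\mathbb E[\epsilon^2\xi]=2r\sigma^2w,\\ \mathbb E[\epsilon^3\xi]&=3\sigma^2(r^2+\sigma^2\|w\|^2)\,w+\kappa\sigma^4(w_k^3)_k,\\ \mathbb E[\epsilon^2\xi\xi^{\mathsf T}]&=\sigma^2(r^2+\sigma^2\|w\|^2)I+2\sigma^4ww^{\mathsf T}+\kappa\sigma^4\operatorname{diag}(w_k^2).\end{aligned}\tag{12}$$

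Since $f$ is homogeneous of degree zero, $w\cdot\nabla f=0$ and $w^{\mathsf T}\nabla^2f\,w=0$. Hence

$$\mathbb E[\Delta f\mid w]=4\eta^2\big[(r^2\sigma^2+\sigma^4)Af+\kappa\sigma^4Bf\big](u)+O(\sigma^5).$$

To remove the dependence on $r$, note that (10) gives

$$\mathbb E[\Delta(r^2Af)\mid w]=-16\eta\big[(1-\gamma)r^2-\gamma\sigma^2\big]Af(u)+O(\sigma^3).$$

So the bounded function $F=f+\frac{\eta}{4(1-\gamma)}\sigma^2r^2Af$ satisfies

$$\mathbb E[\Delta F\mid w]=\frac{4\eta^2\sigma^4}{1-\gamma}\,Lf(u)+O(\sigma^5).$$

Summing over steps,

$$\frac1T\sum_{t<T}\mathbb E\,Lf(u^{(t)})=O\Big(\sigma+\frac1{\sigma^4T}\Big).$$

Every weak limit $\mu$ of the time-averaged laws therefore satisfies $\int Lf\,d\mu=0$ for smooth $f$. By density, the same holds for $C^2$ functions. Such limits exist because the sphere is compact.

### A.3 Uniqueness

Let $v\perp u$. The numbers $u_kv_k$ sum to zero, and their absolute values sum to at most $\|v\|$. So $\sum_ku_k^2v_k^2\le\|v\|^2/2$. Since $\nu>-2$, the form $\sum_k(1+\nu u_k^2)v_k^2$ is uniformly positive on unit tangent vectors. Thus $L$ is elliptic.

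By the strong maximum principle, the kernel of $L$ consists of the constants. A scalar second-order elliptic operator with real coefficients on a compact manifold has index zero. So the distributions annihilating its range form a one-dimensional space, which contains at most one probability measure. ∎

## Appendix B. The fractional moment computation

We prove Lemma 3. For a parameter $\chi>0$, set

$$\beta=1-\alpha,\qquad\delta=\frac1{2\chi\nu},\qquad\varphi(p)=(p+\delta)^\alpha,\qquad Z=\sum_k\varphi(p_k).$$

Let $\tau_k=p_k/(p_k+\delta)$ and $\pi_k=\varphi(p_k)/Z$, and write $\langle x\rangle=\sum_k\pi_kx_k$. Then

$$\varphi'=2\chi\nu\alpha(1-\tau)\varphi,\qquad p\varphi'=\alpha\tau\varphi,\qquad p\varphi''=-\beta\tau\varphi'.$$

The chain rule gives

$$L\log Z=\frac{LZ}Z-\frac2{Z^2}\sum_k(p_k+\nu p_k^2)\big(\varphi'(p_k)-\alpha Z\langle\tau\rangle\big)^2 .$$

Substituting (2),

$$\begin{aligned}\frac{L\log Z}{2\nu\alpha}={}&\chi\langle(1-\tau)(1-2\beta\tau)\rangle-\frac{\langle m\tau-2\beta\tau^2\rangle}{2\nu}\\&+2(1+\gamma)\langle(Y-p)\tau\rangle-\beta\langle(1-2p+Y)\tau^2\rangle\\&-\alpha\big[\langle\pi\tau^2\rangle-2\langle\tau\rangle\langle p\tau\rangle+Y\langle\tau\rangle^2\big]-\mathcal E .\end{aligned}\tag{13}$$

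Here $\nu\alpha Z^2\mathcal E$ is the variance of $\varphi'(p_k)$ under the weights $p_k$. Bounding it by the second moment gives

$$0\le\mathcal E\le2\chi\alpha\langle\pi\tau(1-\tau)\rangle\le\tfrac\chi2\,\pi_{\max}.$$

The left side of (13) has mean zero under $\mu$.

### B.1 The lower bound on $S$

Take $\chi=1$. The first term of (13) is at most $\langle1-\tau\rangle$. The second is nonpositive because $m\ge2$. The terms containing an explicit factor $p$ total

$$-2(1+\gamma)\langle p\tau\rangle+2\beta\langle p\tau^2\rangle+2\alpha\langle\tau\rangle\langle p\tau\rangle\le0 .$$

Also $\langle\tau^2\rangle\ge\langle\tau\rangle^2\ge1-2\langle1-\tau\rangle$, and $\beta(1+Y)+\alpha Y=\beta+Y\le2$. Therefore

$$\frac{L\log Z}{2\nu\alpha}\le(1+2\gamma)Y-\beta+5\langle1-\tau\rangle .$$

Since $Z\ge1$,

$$\langle1-\tau\rangle=\frac1Z\sum_k\delta(p_k+\delta)^{\alpha-1}\le m\delta^\alpha=m(2\nu)^{-\alpha}.$$

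Taking expectations proves the first inequality of Lemma 3.

### B.2 The upper bound on $S$

Now $\gamma\le4/9$. Take $\chi=\alpha+2\gamma<2$. Each of $\langle p\rangle$, $\langle\pi\rangle$ and $\mathcal E$ is at most $\pi_{\max}$, and $\langle\tau\rangle^2\le\langle\tau^2\rangle$. So (13) gives

$$\frac{L\log Z}{2\nu\alpha}\ge\langle H(\tau)\rangle-\frac m{2\nu}-6\pi_{\max},$$

where

$$H(\tau)=\chi(1-\tau)(1-2\beta\tau)+2(1+\gamma)Y\tau-(\beta+Y)\tau^2 .$$

We have $H(1)=(1+2\gamma)Y-\beta$, and

$$H(\tau)-H(1)=(1-\tau)\big[\chi(1-2\beta\tau)-2(1+\gamma)Y+(\beta+Y)(1+\tau)\big].$$

The bracket decreases in $Y$ and is affine in $\tau$, so it suffices to check its sign at $Y=1$ and $\tau\in\{0,1\}$. At $\tau=0$ it equals $0$. At $\tau=1$ it equals $1-(1+4\gamma)\beta+2\beta^2$, which is positive because $(1+4\gamma)^2\le(25/9)^2<8$. Hence $H(\tau)\ge H(1)$ on $[0,1]$.

Finally,

$$\pi_{\max}\le\frac{(1+\delta)^\alpha}{m\delta^\alpha}\le\frac{(1+4\nu)^\alpha}m .$$

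Taking expectations proves the second inequality. ∎

## Appendix C. The full network

We prove Theorem 4. Here $O(\cdot)$ hides constants depending only on $K$, and $O^*(x)$ denotes a quantity of size at most $m^{O(1)}x$. We choose $c$ small and then $C$ large. The hypotheses imply $n\le m$, $a\ge m^{-1/2}$ and $\sigma\le ca$.

### C.1 The potentials

Write

$$u_i=\frac{W_i}{\|W_i\|},\qquad g_{ij}=u_i\cdot u_j,\qquad d_i=\|W_i\|^2-1+\frac{\sigma^2}2,\qquad N=\sum_id_i^2 .$$

The *watched variables* are the $u_{ik}$, the $g_{ij}$ with $i<j$, and the $2ad_i$. Let $\Omega$ be the set where all of them have absolute value at most $a$. On $\Omega$, all row lengths lie in $[1/2,2]$, and an SGD step has size $O^*(\eta)$.

Fix a watched variable $x$, and let $I$ be the set of one or two rows on which it depends. For $i\ne j$, put $\omega_{ij}=1$ if $\{i,j\}$ meets $I$, and $\omega_{ij}=1/n$ otherwise. The row sum $\sum_j\omega_{ij}$ is at most $n$ for $i\in I$, and at most $3$ for $i\notin I$. Define

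$$G=\sum_{i<j}\omega_{ij}g_{ij},$$

so that $|G|\le3na$ on $\Omega$.

Fix a smooth even function $\psi_0$ that is nondecreasing on $[0,\infty)$, vanishes on $[0,1/8]$, and equals $y^2$ for $y\ge1/4$. Let $\psi(x)=a^2\psi_0(x/a)$. The potential for $x$ is

$$X=\psi(x)+C_1a^2G+\sqrt\eta\,N,$$

where $C_1=O(1)$ is chosen in C.2, independently of $c$. Within one step of $\Omega$, the first three derivatives of $X$ are $O^*(1)$, and

$$|X-\psi(x)|\le a^2/16.\tag{14}$$

Set $\Lambda=c_1m$, where $c_1>0$ is a small constant depending only on $K$. We will show that, conditionally on any state in $\Omega$,

$$\mathbb E\big[\Delta X+\Lambda(\Delta X)^2\big]\le\begin{cases}O^*(\eta^2)&\text{always},\\0&\text{if }|x|>a/4.\end{cases}\tag{15}$$

### C.2 Interference lowers the potential

Let $\mathcal G$ be the event that $|u_l\cdot\xi|\le a/16$ for every row $l$. If $\sigma\sqrt m\le ca$, it always holds. Otherwise $\sigma^2\log(1/\eta)\le c^2a^2$, and Hoeffding's inequality gives

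$$\Pr(\mathcal G^c)\le2n\,e^{-a^2/(512K^2\sigma^2)}\le2n\eta^2.$$

Suppose the input is $e_i$ and $\mathcal G$ holds. Write $h=W_i+\xi$, and $y_j=\operatorname{ReLU}(W_j\cdot h)$ for $j\ne i$. The $i$th ReLU is on, so the SGD step is

$$U+2\eta\sum_{j\ne i}y_jD_j .$$

Here $U$ is the isolated step (1) applied to row $i$. The direction $D_j$ has $-h$ in row $j$, $-W_j$ in row $i$, and zeros elsewhere. We also write $D_j$ for the derivative in this direction:

$$D_ju_j=-\frac{h-(h\cdot u_j)u_j}{\|W_j\|},\qquad D_ju_i=-\frac{\|W_j\|}{\|W_i\|}(u_j-g_{ij}u_i).$$

We have $h_k=O(a)$ for all $k$, and $h\cdot u_l=O(a)$ for $l\ne i$. It follows that

$$D_jg_{ij}=-\frac{\|W_i\|}{\|W_j\|}-\frac{\|W_j\|}{\|W_i\|}+O(a)\le-1 .$$

Every other watched variable, and every $d_l$, has derivative $O(a)$. That derivative is zero unless the variable involves row $i$ or row $j$. Since $\sum_l\omega_{il}+\sum_l\omega_{jl}\le6n\omega_{ij}$,

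$$D_jG\le-\omega_{ij}\big(1-O(na)\big)\le-\omega_{ij}/2 .$$

Now suppose $y_j>0$.

- If $\{i,j\}$ misses $I$, then $D_j\psi(x)=0$.
- If $x=g_{ij}$, then $y_j>0$ forces $g_{ij}>-a/8$. So $\psi'(x)\ge0$ and $D_j\psi(x)\le0$.
- In all other cases, $D_j\psi(x)\le C_0a^2$ for some $C_0=O(1)$.

Take $C_1=2C_0+2$. Since $\sqrt\eta\,D_jN=O(\sqrt\eta)$, we obtain $D_jX\le-a^2/(2n)$.

Let $J=\eta\sum_jy_j$, which is $O^*(\eta)$, and let $\Delta_0=X(W+U)-X(W)$. On $\mathcal G$, Taylor's theorem gives

$$\Delta X\le\Delta_0-\frac{a^2}nJ+O^*(\eta J),\qquad(\Delta X)^2\le2\Delta_0^2+O^*(\eta J).$$

The negative term absorbs both errors, even after the second is multiplied by $\Lambda$. Off $\mathcal G$, both $\Delta X$ and $\Delta_0$ are $O^*(\eta)$. Thus

$$\mathbb E\big[\Delta X+\Lambda(\Delta X)^2\big]\le\mathbb E\big[\Delta_0+2\Lambda\Delta_0^2\big]+O^*(\eta^3).\tag{16}$$

### C.3 The isolated step restores it

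In this subsection, increments refer to the step $U$.

**Lengths.** Given input $e_i$, expanding (1) gives

$$\mathbb E\,\Delta d_i=-8\eta\|W_i\|^2d_i+O^*(\eta^2).$$

Averaging over the input,

$$\mathbb E\,\Delta N\le-4\eta N/n+O^*(\eta^2).\tag{17}$$

In the same way, $\mathbb E\,\Delta\psi(2ad_i)\le O^*(\eta^2)$ always, because $\psi'(y)$ has the sign of $y$. If $|2ad_i|>a/4$, this improves to $-a^2\eta/(4n)+O^*(\eta^2)$.

**Directions.** Let $f$ be a function of the $u_i$ whose first three derivatives are $O^*(1)$. Apply (11) and (12) with $r=d_i-\sigma^2/2$. Given input $e_i$, they yield

$$\begin{aligned}\mathbb E\,\Delta f&=4\eta^2\sigma^4M_if+O^*(\eta^2|d_i|+\eta^3),\\ \mathbb E(\Delta f)^2&\le O(\eta^2\sigma^4)\|\nabla_if\|^2+O^*(\eta^2|d_i|+\eta^3).\end{aligned}\tag{18}$$

The derivatives act on row $i$, are evaluated at $u_i$, and

$$M_i=\rho_iA+\frac\kappa2\sum_ku_{ik}^2\partial_k^2,\qquad\rho_i=1+\frac{\sigma^2}{4\|W_i\|^2}\in[1,2].$$

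These estimates, together with (16), prove the first case of (15). They also prove the second case when $x=2ad_i$, since the negative term of order $\eta$ dominates.

It remains to treat $x=u_{ik}$ or $x=g_{ij}$ with $|x|>a/4$. Near such a state, $X=f+\sqrt\eta\,N$ with $f=x^2+C_1a^2G$.

A linear function $v\cdot u_i$ has gradient and Hessian of operator norm $O(\|v\|)$, and it is an eigenfunction of $A$ with eigenvalue $-(m-1)/2$. Since $|\kappa|=O(1)$,

$$M_i(v\cdot u_i)=-\tfrac12\rho_i(m-1)\,v\cdot u_i+O(\|v\|),$$

$$M_i(v\cdot u_i)^2=-\rho_i(m-1)(v\cdot u_i)^2+O(\|v\|^2).$$

For each $i\in I$, the variable $x$ is such a function with $\|v\|=1$. The function $G$ is affine in $u_i$, with coefficient $v_i=\sum_j\omega_{ij}u_j$. The bounds on the row sums give

$$\sum_i\|v_i\|=O(n),\qquad\sum_i\|v_i\|^2=O(n^2),\qquad\sum_i|v_i\cdot u_i|=O(na).$$

Using $na\le c$ and $ma^2\ge C^2\log m$, we get

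$$\sum_iM_if\le-\frac{(m-1)a^2}{16}+O(1)+O(na)\,ma^2\le-\frac{ma^2}{20},\qquad\sum_i\|\nabla_if\|^2=O(a^2).$$

Also $\Delta_0^2\le2(\Delta f)^2+O^*(\eta^3)$. For small enough $c_1$, (17) and (18) therefore give

$$\mathbb E\big[\Delta_0+2\Lambda\Delta_0^2\big]\le-\frac{\eta^2\sigma^4ma^2}{10n}-\frac{4\eta^{3/2}N}n+O^*\big(\eta^2\sqrt N+\eta^{5/2}\big).$$

By the AM–GM inequality, the terms involving $N$ total at most $O^*(\eta^{5/2})$. Since $\eta\le(\sigma/m)^C$, the first term dominates this error and the error in (16). This proves (15).

### C.4 The exit time

We finish with an exponential drift argument, as in Hajek (1982). By standard concentration on the sphere and for Gaussian norms, all watched variables start in $[-a/4,a/4]$, except with probability $O^*(1)e^{-c_2ma^2}$ for an absolute constant $c_2>0$. Condition on such a start, and let $t_*$ be the first exit time from $\Omega$.

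Before exit, $|\Lambda\Delta X|\le1$, so we may use $e^y\le1+y+y^2$. By (15), $e^{\Lambda X}$ has nonpositive drift when $|x|>a/4$. When $|x|\le a/4$, (14) gives $X\le a^2/8$, so the drift is at most $O^*(\eta^2)e^{\Lambda a^2/8}$. Hence

$$\mathbb E\,e^{\Lambda X^{(T\wedge t_*)}}\le\big(1+O^*(\eta^2)T\big)e^{\Lambda a^2/8}.$$

At exit, some watched variable has $|x|>a$, and by (14) its potential is at least $15a^2/16$. Markov's inequality and a union bound over the $O^*(1)$ watched variables give

$$\Pr(t_*\le T)\le O^*(1)\,(1+\eta^2T)\,e^{-13c_1ma^2/16}.$$

Add the probability of a bad start. Since $ma^2\ge C^2\log m$, the polynomial factors are absorbed once $c\le\min(c_1,c_2)/2$ and $C$ is large. On $\Omega$, we have $\|u_i\|_4^4\le\|u_i\|_\infty^2\le a^2$. This proves Theorem 4. ∎
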